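# Distributed Kernel Learning with an Arbitrary Sketch Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sketched kernel ridge regression are sufficient conditions, verified for one family of random matrices at a time. We ask what learning rate a *given* sketch matrix has. To every matrix $\mathbf R$ we attach a number $\kappa(\mathbf R)$, defined from the leverage scores of its random column rescalings. With random column signs, the worst-case error of distributed kernel ridge regression with sketching (DKRR-RS) is $\kappa(\mathbf R)^{2\zeta}$ up to logarithms, where $\zeta$ is the regularity of the target. The signs can be omitted unless the row space is nearly orthogonal to the all-ones vector. When the number of rows is about the effective dimension, we obtain an explicit necessary and sufficient condition for the optimal rate. With more rows, sketches with the same entries and comparable leverage scores can have polynomially different rates, and two suboptimal sketches can combine into an optimal one. We also find the rate of the sparse sketch of Yin, Liu, and Meng (2022). At its prescribed size it is optimal exactly when the capacity exponent is at least $1/2$.

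## 1 Introduction

Kernel ridge regression (KRR) is expensive on large samples. Divide-and-conquer reduces the cost by averaging estimators trained on parts of the data (Zhang, Duchi, and Wainwright 2015). Sketching reduces it by confining the coefficient vector to the row space of a short matrix (Yang, Pilanci, and Wainwright 2017). Yin, Liu, and Meng (2022) combine the two in DKRR-RS.

Their $m\times n$ sketch is unusual. Each entry is nonzero with probability $m/n$, and its sign depends only on its row. Row signs do not change the row space, so the estimator is the one given by a zero-one matrix with about $m^2$ ones. The usual norm-preservation arguments do not cover this matrix. Since the inputs are themselves random, it is natural to fix the matrix and ask: **which matrices are good sketches for i.i.d. data, and what rate does each of the others attain?**

Our contributions are the following. 1) We define the resolution $\kappa(\mathbf R)$ and prove that it determines the worst-case rate of every matrix with random column signs, in expectation and in probability. No isotropy, incoherence, or similarity between rows or columns is assumed. 2) We show that the signs are needed only to capture one vector, the kernel mean, and we characterize all optimal deterministic sketches of near-minimal size. 3) We show that leverage scores do not determine the rate of larger sketches, and we settle the rate of the sparse sketch above.

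Section 2 discusses earlier work. Sections 3 and 4 describe the estimator and the resolution. Section 5 states the theorems and Section 6 applies them. All proofs are in the Appendix.

## 2 Related Work

Yang, Pilanci, and Wainwright (2017) prove fixed-design optimality for Gaussian and randomized orthogonal sketches, and Lian, Liu, and Fan (2021) study distributed versions. Chen and Yang (2021) and El Ahmad, Laforgue, and d'Alché-Buc (2023) verify a related sufficient condition for sparse signed sketches.

For random design, Rudi, Camoriano, and Rosasco (2015) treat Nyström sampling. Lin and Cevher (2018, 2020) treat sketches obeying a Johnson–Lindenstrauss inequality, and Wang and Wang (2026) extend their results to more source conditions. That class contains restricted isometries with random column signs (Krahmer and Ward 2011). These results do not determine the rate of a sketch that fails their conditions.

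For low-rank approximation of a fixed matrix, Dereziński et al. (2020) give precise errors for sub-Gaussian sketches. Epperly and Webber (2026) prove that random orthonormal embeddings are best in the worst case, and Yang (2026) studies when sketches match Gaussian accuracy. We know of no published two-sided learning rate for an arbitrary individual matrix.

## 3 Preliminaries

Let $K$ be a kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. The $N$ samples are drawn independently from $\rho$. Write $K_x=K(x,\cdot)$, $\mathcal T=\mathbb E\,K_x\otimes K_x$, $\mathcal T_\lambda=\mathcal T+\lambda I$, and $\|f\|_\rho^2=\mathbb Ef(x)^2$. For a positive operator $A$, put $\|v\|_A^2=\langle v,Av\rangle$.

### 3.1 Sketch Matrices

Let $\mathbf R$ be a fixed matrix with $n$ columns, rank $m\ge1$, and row space $W$. Let $\Pi$ be the orthogonal projection onto $W$, and set
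$$h_i=\Pi_{ii},\qquad J=\sum_{i,j}\Pi_{ij}.$$
The $h_i$ are the leverage scores of $\mathbf R$ and sum to $m$. For a random matrix independent of the data, our results apply conditionally on the matrix.

### 3.2 DKRR with Sketching (DKRR-RS)

Each of $p$ processors holds $n=N/p$ samples. On its own data, processor $j$ computes
$$f_j=\arg\min_{f\in V}\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2,\qquad V=\Big\{\sum_iw_i\sigma_iK_{x_i}:w\in W\Big\}.$$
The output is $\bar f=\frac1p\sum_jf_j$. In the **unsigned** version all $\sigma_i=1$. In the **signed** version the $\sigma_i$ are independent uniform signs.

## 4 The Resolution of a Sketch

For weights $a\in[0,\infty)^n$, define
$$c_i(a)=\inf\Big\{\sum_{j\ne i}a_jw_j^2:\ w\in W,\ w_i=1\Big\},$$
with $\inf\emptyset=\infty$. For positive weights, $a_i/(a_i+c_i(a))$ is the $i$-th leverage score of $\mathbf R\,\mathrm{diag}(a)^{1/2}$.

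For a nonnegative random variable $\nu$ with independent copies $\nu_1,\dots,\nu_n$, and for $t>0$, put
$$Q_\nu(t)=\sum_{i=1}^n\mathbb E\frac1{t+c_i(\nu_1,\dots,\nu_n)},\qquad \psi(Q)=(\sqrt Q+\lambda Q)^\gamma .$$
Here $\gamma$ is the capacity exponent of Assumption 3 below.

**Definition 1.** A number $\kappa>0$ is *admissible* if some random variable $\nu\in[0,\kappa]$ satisfies
$$Q_\nu(t)\,\mathbb E\min(\nu,t)\le\psi(Q_\nu(t))\quad\text{for all }0<t\le\kappa,\tag{1}$$
$$\kappa^2Q_\nu(\kappa)\le1.\tag{2}$$
The *resolution* $\kappa(\mathbf R)$ is the supremum of $\lambda$ and all admissible numbers.

The resolution depends only on $W$, $\lambda$, and $\gamma$. Informally, $\nu_i$ is the size of the part of sample $i$ that the sketch fails to represent, and $c_i$ is the interference that sample $i$ receives from the others. Condition (1) says that the capacity assumption leaves enough dimensions to produce this interference. Condition (2) says that it conceals an eigenfunction with eigenvalue about $\kappa$.

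## 5 Theoretical Analysis

### 5.1 Basic Assumptions

**Assumption 1 (Moments).** $\mathbb E[|y|^k\mid x]\le\frac12k!\,b_0^k$ for all integers $k\ge2$.

**Assumption 2 (Regularity).** $\mathbb E[y\mid x]=f_{\mathcal H}(x)$, where $f_{\mathcal H}=\mathcal T^{\zeta-1/2}g$, $\|g\|_{\mathcal H}\le r_0$, and $\zeta\in[1/2,1]$.

**Assumption 3 (Capacity).** $\mathrm{tr}(\mathcal T(\mathcal T+uI)^{-1})\le c_\gamma u^{-\gamma}$ for all $u>0$, where $\gamma\in(0,1]$.

These are the assumptions of Yin, Liu, and Meng (2022), restricted to a well-specified model and $\gamma>0$. Throughout, $N$ is sufficiently large and
$$\lambda_*:=N^{-\frac1{2\zeta+\gamma}}\le\lambda\le1,\qquad p\le N\lambda/\log^3N.$$
The minimax rate for the squared error is $\lambda_*^{2\zeta}$ (Caponnetto and De Vito 2007).

Constants depend only on $b_0,r_0,c_\gamma,\zeta,\gamma$, and never on $\mathbf R$. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ also hide powers of $\log N$.

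### 5.2 Learning Rate in Expectation

Let $\mathcal E(\mathbf R)=\sup(\mathbb E\|\bar f-f_{\mathcal H}\|_\rho)^2$, where the supremum is over all kernels and distributions satisfying Assumptions 1–3.

**Theorem 1.** *For every matrix $\mathbf R$, the signed version satisfies*
$$\mathcal E(\mathbf R)=\tilde\Theta\big(\kappa(\mathbf R)^{2\zeta}\big).$$
*With $\kappa=\kappa(\mathbf R)$, the unsigned version satisfies*
$$\tilde\Omega(\kappa^{2\zeta})\le\mathcal E(\mathbf R)\le\tilde{\mathcal O}\big((\kappa+\kappa^{1-\gamma}/J)^{2\zeta}\big).$$

**Remark 1.** The unsigned bounds match when $J=\tilde\Omega(\kappa^{-\gamma})$. By Proposition 1 below, this includes every matrix with $J\ge m$. Some condition on $J$ is unavoidable: if $J=0$ and the input is constant, then $V=\{0\}$.

### 5.3 Learning Rate in Probability

**Theorem 2.** *Let $\kappa'=\kappa(\mathbf R)$ in the signed version and $\kappa'=\kappa(\mathbf R)+1/J$ in the unsigned version. Under Assumptions 1–3,*
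$$\|\bar f-f_{\mathcal H}\|_\rho^2=\tilde{\mathcal O}(\kappa'^{\,2\zeta})$$
*with probability at least $1-N^{-2}$, and also in expectation. Conversely, for every $\mathbf R$ there is a problem with the linear kernel, satisfying Assumptions 1–3, on which either version has squared error $\tilde\Omega(\kappa(\mathbf R)^{2\zeta})$ with probability at least $1/2$.*

**Remark 2.** At $\lambda=\lambda_*$, Theorem 2 allows $N\lambda_*$ processors up to logarithms, with a single averaging step. The corresponding statements of Yin, Liu, and Meng (2022) allow $(N\lambda_*)^{1/2}$ processors, or $(N\lambda_*)^{(M+1)/(M+2)}$ after $M$ communication rounds.

### 5.4 Sketches with the Optimal Learning Rate

Define $\Phi(u)=\sum_i\min(u,u^\gamma h_i)$.

**Proposition 1.**

*(a) If $\kappa(\mathbf R)>\lambda$, then $\Phi(\kappa(\mathbf R))\le3$.*

*(b) Put $a=m^{1-1/\gamma}\max(m^{-1/\gamma},\lambda)$. If $\sum_i\min(u,u^2h_i/a)\le1$, then $\kappa(\mathbf R)\ge u$. In particular, $\kappa(\mathbf R)\ge\max(\lambda,m^{-1/\gamma},1/n_0)$, where $n_0$ is the number of nonzero columns.*

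**Theorem 3.** *Let $\lambda=\lambda_*$ and $m=\tilde{\mathcal O}(\lambda^{-\gamma})$. The unsigned version has $\mathcal E(\mathbf R)=\tilde{\mathcal O}(\lambda^{2\zeta})$ if and only if*
$$\sum_i\min(\Pi_{ii},\lambda^{1-\gamma})=\tilde\Omega(\lambda^{-\gamma})\qquad\text{and}\qquad\sum_{i,j}\Pi_{ij}=\tilde\Omega(\lambda^{-\gamma}).$$
*For the signed version, the first condition alone is necessary and sufficient.*

**Remark 3.** Every optimal sketch needs $\tilde\Omega(\lambda^{-\gamma})$ rows by Proposition 1(b). Theorem 3 therefore describes all optimal sketches of near-minimal size. The test uses neither the kernel nor the data.

### 5.5 Comparison with Related Work

**Scope.** Table 1 compares random-design results. We do not improve the logarithmic factors known for particular random families.

*Table 1: Conditions for the optimal rate at $\lambda=\lambda_*$, with logarithms omitted.*

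| Reference | Sketches covered | Condition | Necessity shown |
|---|---|---|---|
| Rudi et al. (2015) | uniform Nyström | $m\ge\lambda^{-1}$ | no |
| Lin and Cevher (2020); Wang and Wang (2026) | Johnson–Lindenstrauss | $m\ge\lambda^{-\gamma}$ | no |
| Theorem 1 | every signed matrix | $\kappa(\mathbf R)\le\lambda$ | yes |
| Theorem 3 | every matrix with $m\le\lambda^{-\gamma}$ | $\Phi(\lambda)\ge1$, $J\ge\lambda^{-\gamma}$ | yes |

**Proof Techniques.** An arbitrary sketch need not preserve norms, so we reweight its columns according to the data. The weights solve a fixed-point equation, in the spirit of Lewis weights (Cohen and Peng 2015) and the self-consistent equations of Dereziński et al. (2020). Their distribution satisfies (1) up to logarithms. Conversely, from any solution of (1) and (2) we construct a hard problem.

The reweighted leverage scores need not concentrate. We control them by the coupling method of Marton (1986), comparing two product measures as in Talagrand (1995). The step from projection error to risk follows Rudi, Camoriano, and Rosasco (2015).

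## 6 Examples

If all $h_i=\tilde{\mathcal O}(m/n_0)$, Proposition 1 gives $\kappa(\mathbf R)=\tilde\Theta(\max(\lambda,m^{-1/\gamma},1/n_0))$. This covers Nyström sampling, rows of a Hadamard matrix, and averages over equal disjoint blocks.

### 6.1 The Sparse Sketch of Yin, Liu, and Meng

**Proposition 2.** *Let $\mathbf R$ have $m$ rows and independent zero-one entries of mean $s/n$, where $2\le m\le n$, $1\le s\le n/2$, and $ms\ge\log^2N$. With probability at least $1-N^{-2}$,*
$$\kappa(\mathbf R)=\tilde\Theta\Big(\max\Big(\lambda,\ m^{-1/\gamma},\ \frac1{ms}\Big)\Big),\qquad J=\tilde\Omega(1/\kappa(\mathbf R)).$$

Their choice is $\lambda=\lambda_*$ and $s=m\asymp\lambda_*^{-\gamma}$. Its worst-case rate is therefore
$$\tilde\Theta\Big(N^{-\frac{2\zeta\min(1,2\gamma)}{2\zeta+\gamma}}\Big).$$
With this many rows, the optimal rate is attained exactly when $s=\tilde\Omega(\lambda_*^{\gamma-1})$.

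**Proposition 3.** *Let $0<\gamma<1/2$, $p=2$, and $s=m=\tilde\Theta(\lambda_*^{-\gamma})$. There is one problem, independent of $N$ and $\mathbf R$ and satisfying Assumptions 1–3 for suitable constants, with the following property. With probability at least $0.9$, every function in the sum of the local spaces has squared error $\tilde\Omega(\lambda_*^{4\gamma\zeta})$.*

Their communication iterates stay in that sum of spaces. Thus Theorems 1–3 of Yin, Liu, and Meng (2022) do not hold as stated for $0<\gamma<1/2$. Giving each entry its own sign would not help, since the proof uses only the positions of the nonzeros.

### 6.2 Leverage Scores Do Not Determine the Rate

Let $\gamma<1/2$, $\lambda=\lambda_*$, $m=\lceil\lambda^{-\gamma/(1-\gamma)}\rceil$, and $n'=n-m$. Form $\mathbf R_k=[\,I_m\mid\mathbf B_k\,]$, where every column of $\mathbf B_k$ has one nonzero entry, equal to $1/\sqrt{n'}$. These entries are spread as evenly as possible over the first $k$ rows.

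All the $\mathbf R_k$ have the same size, rank, and multiset of entries. Their leverage scores agree within a factor of two, column by column. Their rows are nonnegative with disjoint supports, so $J\ge m$.

**Proposition 4.** *For $m^\gamma\le k\le\lambda^{-\gamma}$, we have $\kappa(\mathbf R_k)\asymp k^{-1/\gamma}$, and hence $\mathcal E(\mathbf R_k)=\tilde\Theta(k^{-2\zeta/\gamma})$. For $k=\lfloor\lambda^{-\gamma}\rfloor$ the sketch is optimal, although its first $k$ rows and its remaining rows are each polynomially suboptimal on their own.*

## 7 Conclusions

The resolution determines the worst-case rate of every signed sketch, and of every unsigned sketch with $J=\tilde\Omega(\kappa(\mathbf R)^{-\gamma})$. At near-minimal size, optimality reduces to two explicit sums. We have not determined the logarithmic factors, the rates for $\lambda<\lambda_*$, or the exact rate of unsigned sketches with smaller $J$.

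## Appendix

Below, "w.h.p." means with failure probability $\mathcal O(N^{-D})$, where $D$ can be any fixed number at the cost of the constants. Polynomially many such events may be intersected.

### A Tools

We use the following published inequalities.

- **(F1)** Let $X_i$ be at most $N^2$ independent centered Hilbert–Schmidt operators. Suppose $\|X_i\|_{HS}\le b$ and $\|\sum\mathbb EX_iX_i^*\|,\|\sum\mathbb EX_i^*X_i\|\le v$. Then $\|\sum X_i\|\lesssim(\sqrt v+b)\log N$ w.h.p. This is the intrinsic-dimension Bernstein inequality (Tropp 2015; Minsker 2017). With variance bound $v+b^2$, its dimension factor is $\mathcal O(N^2)$.
- **(F2)** For independent centered symmetric $m\times m$ matrices with $X_i\preceq bI$ and $\|\sum\mathbb EX_i^2\|\le v$, we have $\mathbb P(\lambda_{\max}(\sum X_i)\ge x)\le m\exp(-x^2/(2v+2bx/3))$ (Tropp 2015).
- **(F3)** For independent $z_i$, an independent copy $(z_i')$, and Banach-valued $F_{ij}$, there is a universal $C$ with $\mathbb P(\|\sum_{i\ne j}F_{ij}(z_i,z_j)\|\ge x)\le C\,\mathbb P(C\|\sum_{i\ne j}F_{ij}(z_i,z_j')\|\ge x)$ (de la Peña and Montgomery-Smith 1995).
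- **(F4)** For positive operators and $0<\zeta\le1$, $\|A^\zeta B^\zeta\|\le\|AB\|^\zeta$ (Cordes 1987).
- **(F5)** Independent centered Hilbert-valued vectors with $\sum\mathbb E\|X_i\|^k\le\frac12k!\,b^k$ for all $k\ge2$ satisfy $\|\sum X_i\|\lesssim b\log N$ w.h.p. (Pinelis and Sakhanenko 1986).

The function $Q_\nu(t)$ is nonincreasing in $t$ and in the stochastic order of $\nu$, while $tQ_\nu(t)$ is nondecreasing in $t$. The function $\psi$ increases and $\psi(Q)/Q$ decreases. Since $Q_\nu(t)\le n/t$,
$$t'Q_\nu(t)\le\psi(Q_\nu(t))\qquad\text{if }0<t'\le\min(t,n^{-2/\gamma}).\tag{3}$$

Put $\Gamma=\mathcal T\mathcal T_\lambda$. For $x\ge0$ and $u=1/(\sqrt Q+\lambda Q)$, we have $\min(1,Qx(x+\lambda))\le\min(1,x/u)\le2x/(x+u)$. Assumption 3 therefore gives
$$\mathrm{tr}\big(QS(I+QS)^{-1}\big)\le2c_\gamma\psi(Q)\qquad\text{for }0\preceq S\preceq\Gamma.\tag{4}$$

Let $\hat{\mathcal T}=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$ on one processor, and $\hat{\mathcal T}_\lambda=\hat{\mathcal T}+\lambda I$. Applying (F1) after conjugation by $\mathcal T_\lambda^{-1/2}$, with $b,v\lesssim1/(n\lambda)\le\log^{-3}N$, gives w.h.p.
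$$\tfrac12\mathcal T_\lambda\preceq\hat{\mathcal T}_\lambda\preceq2\mathcal T_\lambda.\tag{5}$$

**Lemma 1.** *Suppose $\nu\in[0,\tau]$ and $Q_\nu(t)\mathbb E\min(\nu,t)\le\Lambda\psi(Q_\nu(t))$ on $(0,\tau]$, with $\Lambda\ge1$. Then*
$$\min\Big(\tau,\frac1{\tau Q_\nu(\tau)}\Big)\le\Lambda^{2/\gamma}\kappa(\mathbf R).$$

*Proof.* Let $\kappa$ be the left side divided by $\Lambda^{2/\gamma}$, and put $s=\tau/\kappa\ge\Lambda^{2/\gamma}$. We have $Q_{\nu/s}(t/s)=sQ_\nu(t)$ and $\psi(sQ)\ge s^{\gamma/2}\psi(Q)$. Hence $\nu/s\in[0,\kappa]$ satisfies (1). Also $\kappa^2Q_{\nu/s}(\kappa)=\kappa\tau Q_\nu(\tau)\le1$. ∎

For positive weights $a$, define the total leverage of the columns of weight $t$:
$$Z_t(a)=\sum_{i:a_i=t}\frac t{t+c_i(a)}.$$

**Lemma 2.** *Let $\omega$ take finitely many positive values, with probabilities $\pi_t$. Define $\bar\omega$ by $\mathbb P(\bar\omega\ge t)=\min(1,2\mathbb P(\omega\ge t))$. For independent copies $\omega_i$ and $x>0$,*
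$$\mathbb P\big(Z_t(\omega_1,\dots,\omega_n)<\tfrac12\pi_t\,tQ_{\bar\omega}(t)-2x\big)\le e^{-x}.$$

*Proof.* Raising one weight raises that column's leverage and lowers all the others, while the sum stays $m$. Thus changing one weight changes $Z_t$ by at most $1$.

Suppose the event has probability $\alpha>0$, and draw $a$ from the product law conditioned on it. Let $\mu_i$ be the law of $a_i$ given $a_{<i}$. The chain rule gives $\sum_i\mathbb E\,\mathrm{KL}(\mu_i\|\pi)=\log(1/\alpha)$.

For any law $\mu$, both $\sum_l(\mu_l-2\pi_l)_+$ and $\sum_l(\pi_l/2-\mu_l)_+$ are at most
$$2\sum_l(\sqrt{\mu_l}-\sqrt{\pi_l})^2\le2\,\mathrm{KL}(\mu\|\pi).$$
Clip $\mu$ to the intervals $[\pi_l/2,2\pi_l]$ and restore its total mass within those intervals. The resulting law is within total variation $2\,\mathrm{KL}(\mu\|\pi)$ of $\mu$.

Successive maximal couplings now give a sequence $a'$ that differs from $a$ in at most $2\log(1/\alpha)$ places on average. Given the past, each $a_i'$ has a law between $\pi/2$ and $2\pi$. It is therefore stochastically below $\bar\omega$, and it equals $t$ with probability at least $\pi_t/2$.

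The function $c_i$ ignores coordinate $i$ and is nondecreasing in the others. Integrating the coordinates from last to first gives $\mathbb EZ_t(a')\ge\frac12\pi_t\,tQ_{\bar\omega}(t)$. Hence $\mathbb EZ_t(a)\ge\frac12\pi_t\,tQ_{\bar\omega}(t)-2\log(1/\alpha)$, which forces $\log(1/\alpha)\ge x$. ∎

### B Upper Bounds in Theorems 1 and 2

Fix a processor. Put $\varphi=\sigma\mathcal T_\lambda^{1/2}K_x$, with mean $\bar\varphi$ and covariance $\Sigma$, so that $\Gamma=\Sigma+\bar\varphi\otimes\bar\varphi$. Let $P$ be the orthogonal projection onto $\mathcal T_\lambda^{1/2}V=\{\sum_iw_i\varphi_i:w\in W\}$.

For $\tau\ge\lambda$, let $B_\tau=I+\Gamma/\tau^2$. Then
$$\|B_\tau^{-1/2}\varphi\|^2\le\sup_{x\ge0}\frac{x+\lambda}{1+x^2/\tau^2}\le\frac{3\tau}2.\tag{6}$$

**Lemma 3.** *There is a deterministic $\theta$ with $\kappa(\mathbf R)\le\theta=\tilde{\mathcal O}(\kappa(\mathbf R))$ such that, for each $\tau\in[\theta,2]$, w.h.p.*
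$$\|v\|_\Sigma^2\le\theta\tau\|v\|_{B_\tau}^2\qquad\text{for all }v\in\ker P.$$

*Proof.* Put $\varepsilon=\log^{-5}N$, $\theta_0=(C/\varepsilon)^{2/\gamma}\kappa(\mathbf R)$ for a large constant $C$, and $\theta=96\theta_0/\varepsilon$. Write $B=B_\tau$. Let $\varphi'$ be an independent copy of $\varphi$, and $\delta=\varphi-\varphi'$. Use the grid $6\tau,3\tau,3\tau/2,\dots$, with $L=\mathcal O(\log N)$ points and least point $t_0\le n^{-2/\gamma}$.

**Step 1: a fixed point.** For $A\succeq B$, let $r_A(z)$ be the least radius of a closed ball about $z$, in the norm $\|A^{-1/2}\cdot\|$, that contains $\varphi$ with probability at least $2/3$. Two such balls intersect, so
$$|r_A(z)-r_A(z')|\le\|A^{-1/2}(z-z')\|\le r_A(z)+r_A(z').\tag{7}$$

Let $\omega_A$ be the least grid point that is at least $\varrho_A:=\max(r_A(\varphi),r_A(\varphi'))^2$. It exists by (6). With the bar defined as in Lemma 2, consider the map
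$$A\mapsto B+\varepsilon\,\mathbb E\big[Q_{\bar\omega_A}(\omega_A)\,\delta\otimes\delta\big].$$
It preserves the operator order, so its iterates from $B$ increase. The weights decrease within a finite grid and stabilize pointwise. By dominated convergence the operators converge in norm, and hence the radii converge too.

We obtain an operator $A$ and a grid-valued weight $\omega$, symmetric in $(\varphi,\varphi')$, such that, with $Q=Q_{\bar\omega}$,
$$A=B+\varepsilon\,\mathbb E[Q(\omega)\,\delta\otimes\delta],\qquad\varrho_A\le\omega\le\max(t_0,2\varrho_A).\tag{8}$$

**Step 2: the weights nearly satisfy (1).** Put $\ell=\|A^{-1/2}\delta\|^2$ and $S_t=\mathbb E[\min(1,t/\omega)\,\delta\otimes\delta]\preceq2\Gamma$. Since $Q(\omega)\ge Q(t)\min(1,t/\omega)$, we have $A\succeq I+\varepsilon Q(t)S_t$. Applying (4) to $\varepsilon S_t$ gives
$$\varepsilon Q(t)\,\mathbb E[\ell\min(1,t/\omega)]=\varepsilon Q(t)\,\mathrm{tr}(A^{-1}S_t)\le2c_\gamma\psi(Q(t)).\tag{9}$$

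Given $\varphi$, the event $\sqrt\ell\ge r_A(\varphi)$ has probability at least $1/3$. On it, (7) and (8) give $\omega\le\max(t_0,8\ell)$. Consequently
$$\tfrac13\mathbb E\min(r_A(\varphi)^2,t)\le\min(t_0,t)+8\,\mathbb E[\ell\min(1,t/\omega)].$$
By (8), also
$$\mathbb E\min(\bar\omega,t)\le2\,\mathbb E\min(\omega,t)\le2\min(t_0,t)+8\,\mathbb E\min(r_A(\varphi)^2,t).$$

Together with (3) and (9), these show that Lemma 1 applies to $\bar\omega\in[0,6\tau]$ with $\Lambda=C/\varepsilon$. Since $6\tau>\theta_0$, it yields $Q(6\tau)\ge1/(6\tau\theta_0)$. Thus
$$A\succeq2\varepsilon Q(6\tau)\Sigma\succeq\frac{\varepsilon}{3\tau\theta_0}\Sigma.\tag{10}$$

**Step 3: passing to the sample.** Give each $\varphi_i$ an independent companion $\varphi_i'$, and condition on the weights $\omega_i=\omega(\varphi_i,\varphi_i')$. The $\varphi_i$ remain independent.

Let $\bar\varphi_t$ and $C_t$ be the mean and covariance of $\varphi$ given $\omega=t$. By symmetry, $\varphi'$ has the same conditional law. By (7) and (8), that law is carried by a set of diameter at most $2\sqrt t$ in the norm $\|A^{-1/2}\cdot\|$. Therefore
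$$\tfrac14\mathbb E[\delta\otimes\delta\mid\omega=t]\preceq C_t\preceq4tA,\qquad\|A^{-1/2}(\varphi_i-\bar\varphi_{\omega_i})\|^2\le4\omega_i.\tag{11}$$

Let $W'$ consist of the $w\in W$ with $\sum_{i:\omega_i=t}w_i=0$ for every $t$. Choose vectors $u_i\in\mathbb R^{\dim W'}$ such that
$$W'=\{(\langle u_i,a\rangle)_i:a\in\mathbb R^{\dim W'}\},\qquad\sum_i\omega_iu_iu_i^\top=I.$$
Put $q_i=\|u_i\|^2$. The numbers $\omega_iq_i\le1$ are the weighted leverage scores of $W'$. They fall short of those of $W$ by a total of at most $L$.

Lemma 2 therefore gives, w.h.p. and for every $t$,
$$\sum_{i:\omega_i=t}q_i\ge\tfrac12\mathbb P(\omega=t)Q(t)-\mathcal O(\log N)/t.$$
By (8) and (11),
$$\bar A:=B+\varepsilon\sum_iq_iC_{\omega_i}\succeq\tfrac18A-\mathcal O(\varepsilon L\log N)A\succeq\tfrac1{16}A.\tag{12}$$

**Step 4: concentration.** Fix weights for which (12) holds. Put
$$z_i=\sqrt\varepsilon\,\bar A^{-1/2}(\varphi_i-\bar\varphi_{\omega_i}),\qquad Y=\sum_iu_iz_i^*.$$
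The $z_i$ are independent and centered, with $\|z_i\|^2\le64\varepsilon\omega_i$, and
$$\mathbb EY^*Y=\sum_iq_i\mathbb Ez_iz_i^*=I-\bar A^{-1/2}B\bar A^{-1/2}\preceq I.$$

We claim that $\|Y^*Y-\mathbb EY^*Y\|\le1/2$ w.h.p. The diagonal part $\sum_iq_i(z_iz_i^*-\mathbb Ez_iz_i^*)$ has $b,v\lesssim\varepsilon$ in (F1), so its norm is $o(1)$.

By (F3), it remains to bound $Y^*\tilde Y-\sum_iq_iz_i\tilde z_i^*$, where tildes denote independent copies. The last sum again has $b,v\lesssim\varepsilon$. Two further applications of (F1), the second using $\sum_j\omega_j\langle u_i,u_j\rangle^2=q_i$, give w.h.p.
$$\|\tilde Y\|\lesssim\log N,\qquad\|\tilde Y^*u_i\|\lesssim\sqrt{\varepsilon q_i}\log N\quad\text{for all }i.$$

Condition on such a $\tilde Y$. The sum $Y^*\tilde Y=\sum_iz_i(\tilde Y^*u_i)^*$ has $b\lesssim\varepsilon\log N$. Its two variance operators are
$$\sum_i\|\tilde Y^*u_i\|^2\,\mathbb Ez_iz_i^*\qquad\text{and}\qquad\tilde Y^*\Big(\sum_i\mathbb E\|z_i\|^2u_iu_i^\top\Big)\tilde Y,$$
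and both have norm $\mathcal O(\varepsilon\log^2N)$. By (F1) the sum has norm $\mathcal O(\sqrt\varepsilon\log^2N)=o(1)$. This proves the claim.

If $Pv=0$, the definition of $W'$ gives $Y\bar A^{1/2}v=0$. The claim then implies $\|v\|_{\bar A}^2\le2\|v\|_B^2$. Combining this with (10) and (12) proves the lemma. ∎

**The projection error.** Let $\Theta=\|\Gamma^{1/2}(I-P)\|\le\sqrt2$, and apply Lemma 3 at all $\tau=2^k\theta\le2$. Suppose $\Theta\in[\tau,2\tau)$ for such a $\tau\ge8\theta$. A unit vector $v\in\ker P$ attaining $\Theta$ satisfies
$$\|v\|_{B_\tau}^2\le5,\qquad\|v\|_\Sigma^2\le5\theta\tau,\qquad\langle v,\bar\varphi\rangle^2\ge\tau^2-5\theta\tau\ge3\tau^2/8.$$
In the signed version $\bar\varphi=0$, so this is impossible and $\Theta<8\theta$ w.h.p.

In the unsigned version, assume $J>0$ and take $w=\Pi\mathbf 1/J$. Then $\sum_iw_i=1$ and $\|w\|^2=1/J$. Put
$$G=B_\tau+\frac{\Sigma}{\theta\tau},\qquad\Delta_\tau=\Big\|G^{-1/2}\sum_iw_i(\varphi_i-\bar\varphi)\Big\|.$$
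Since $v\perp\sum_iw_i\varphi_i$ and $\|v\|_G^2\le10$, the situation above forces $\Delta_\tau^2\ge3\tau^2/80$.

By (4), $\mathbb E\Delta_\tau^2=\mathrm{tr}(G^{-1}\Sigma)/J\lesssim\tau\theta^{1-\gamma}/J$. Markov's inequality, summed over the $\mathcal O(\log N)$ scales, gives
$$\mathbb E\Theta=\tilde{\mathcal O}(\theta+\theta^{1-\gamma}/J).\tag{13}$$
By (6) and (F1), also $\Delta_\tau\lesssim\sqrt{\tau/J}\log N$ w.h.p. Hence w.h.p.
$$\Theta=\tilde{\mathcal O}(\theta+1/J).\tag{14}$$

**The risk.** Assume (5) on all processors. Let $\hat P$ be the projection onto $V$ that is orthogonal for $\|\cdot\|_{\hat{\mathcal T}_\lambda}$. With $e_i=y_i-f_{\mathcal H}(x_i)$,
$$f_j=f_j^0+\frac1n\sum_ie_i\hat P\hat{\mathcal T}_\lambda^{-1}K_{x_i},\qquad f_j^0=\hat Pf_{\mathcal H}-\lambda\hat P\hat{\mathcal T}_\lambda^{-1}f_{\mathcal H}.$$
By (5),
$$\|f_j^0-f_{\mathcal H}\|_\rho\lesssim\|(I-P)\mathcal T_\lambda^{1/2}f_{\mathcal H}\|+\lambda\|\mathcal T_\lambda^{-1/2}f_{\mathcal H}\|\lesssim\|(I-P)\mathcal T_\lambda^\zeta\|+\lambda^\zeta\lesssim(\Theta+\lambda)^\zeta.$$
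The last step uses (F4) and $\mathcal T^2\preceq\Gamma$.

The noise part of $\bar f$ has the form $\sum_{i\le N}e_iv_i$, where the $v_i$ depend only on the inputs and signs. By (5) and the scalar Bernstein inequality, w.h.p.
$$\sum_{i\le N}\|v_i\|_\rho^2\le\frac4{N^2}\sum_{i\le N}\|\mathcal T_\lambda^{-1/2}K_{x_i}\|^2\lesssim\frac{\lambda^{-\gamma}}N\le\lambda^{2\zeta}.$$
Its conditional mean square is therefore $\mathcal O(\lambda^{2\zeta})$, and by (F5) its norm is $\tilde{\mathcal O}(\lambda^\zeta)$ w.h.p.

On the exceptional events for the inputs and signs, use $\|f_j\|_\rho^2\le\sum_iy_i^2/(n\lambda)$. Its conditional mean is $\mathcal O(N)$, so these events contribute negligibly to the expectations. Averaging over processors, and using (13) with Jensen's inequality, or (14), or $\Theta<8\theta$, proves all the upper bounds. ∎

### C Lower Bounds in Theorems 1 and 2

We use the linear kernel on a Euclidean unit ball. Let $e$ be a unit eigenvector of $\mathcal T$ with eigenvalue $\mu\ge N^{-2}$. Take noiseless labels with $f_{\mathcal H}=r\mu^{\zeta-1/2}e$, where $r=\min(r_0,b_0)$. Assumptions 1 and 2 hold, and $\|f_{\mathcal H}\|_\rho=r\mu^\zeta$.

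**Lemma 4.** *If $\frac\mu{\mu+\lambda}\mathbb E\|Pe\|^2\le0.01$, then $\|\bar f-f_{\mathcal H}\|_\rho\ge r\mu^\zeta/2$ with probability at least $1/2$.*

*Proof.* The normal equations give $\|f_j\|_{\hat{\mathcal T}_\lambda}\le\|f_{\mathcal H}\|_{\hat{\mathcal T}}$. Use (5), and on its complement use $\|f_j\|_{\mathcal T_\lambda}^2\le2\|f_{\mathcal H}\|_\rho^2/(\lambda\mu)$. This gives $\mathbb E\|f_j\|_{\mathcal T_\lambda}^2\le3r^2\mu^{2\zeta}$.

Since $\mathcal T_\lambda^{1/2}f_j$ lies in the range of $P$,
$$\sqrt{\mu+\lambda}\,|\langle f_j,e\rangle|\le\|f_j\|_{\mathcal T_\lambda}\|Pe\|.$$
Cauchy–Schwarz and averaging give $\mathbb E\sqrt\mu\,|\langle\bar f,e\rangle|\le0.18\,r\mu^\zeta$. Now apply Markov's inequality and $\|\bar f-f_{\mathcal H}\|_\rho\ge r\mu^\zeta-\sqrt\mu\,|\langle\bar f,e\rangle|$. ∎

Taking $x=\pm\sqrt\mu\,e$, with $\mu$ a small constant times $\lambda$, settles the case $\kappa(\mathbf R)=\lambda$. Otherwise fix an admissible pair $(\nu,\kappa)$ with $\kappa\ge\max(\lambda,\kappa(\mathbf R)/2)$. Since $\nu\le\kappa$, we have $Q_\nu(\kappa)\ge m/\kappa$. By (2), $\kappa\le1$, and so $Q_\nu(\kappa)\ge1$.

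**Step 1: scales.** For $0\le k\le L=\mathcal O(\log N)$, put
$$t_k=\kappa2^{-k},\qquad Q_k=Q_\nu(t_k),\qquad b_k=\frac1{\sqrt{Q_k}+\lambda Q_k},$$
with $L$ chosen so that $t_L\le n^{-2/\gamma}$. In this appendix $b_0$ denotes the first of these numbers. They satisfy $1\ge b_0\ge b_1\ge\cdots$.

Let $\pi_L=1$ and $\pi_k=\min(1,\mathbb P(\nu>t_k/2)+b_0^{1-\gamma})$ for $k<L$. Let $\omega$ take values in $\{t_k\}$ with $\mathbb P(\omega\ge t_k)=\pi_k$. It stochastically dominates $\nu$. Moreover,
$$\pi_k\ge b_k^{1-\gamma},\qquad\pi_kt_kQ_k\le3b_k^{-\gamma},\qquad b_k(b_k+\lambda)Q_k\ge\tfrac34.\tag{15}$$
For the middle bound, use (1) and $t_kQ_k\le\kappa Q_0\le\sqrt{Q_0}\le1/b_0$, or use (3) when $k=L$. The last expression equals $(1+x+x^2)/(1+x)^2$ with $x=\lambda\sqrt{Q_k}$.

**Step 2: the distribution.** Let $d_k=\lceil b_k^{-\gamma}\log^3N\rceil$, $\beta=\log^{-5/\gamma}N$, $\eta=\beta^2/(8\log^3N)$, and $\mu=\eta\kappa/1000$. Let the $g_k$ be uniform on $\{\pm1\}^{d_k}$, in coordinate blocks orthogonal to each other and to $e$. Let $\xi\in\{0,\pm1\}$ be symmetric with $\mathbb P(\xi\ne0)=4\mu$. With all these variables and $\omega$ independent, set
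$$x=\frac\xi2e+\sum_{k=0}^L\mathbf 1\{\omega\ge t_k\}\Big(\frac{\beta b_k^{1-\gamma}}{\pi_kd_k}\Big)^{1/2}g_k.$$

Then $\|x\|^2\le\frac14+\beta(L+1)\le1$. The eigenvalues of $\mathcal T$ are $\mu$ and $a_k=\beta b_k^{1-\gamma}/d_k$, the latter with multiplicity $d_k$. Assumption 3 holds because $a/(a+u)\le(a/u)^\gamma$ and $\mu^\gamma+\sum_kd_ka_k^\gamma=o(1)$.

The law of $x$ is symmetric, so column signs do not change the law of $P$. By (15), an active block $k$ of $\varphi=\mathcal T_\lambda^{1/2}x$ has squared length
$$(a_k+\lambda)\beta b_k^{1-\gamma}/\pi_k\ge\eta t_k.\tag{16}$$

**Step 3: every sketched vector has a large component orthogonal to $e$.** Given the sample weights $\omega_i$, choose $u_i\in\mathbb R^m$ with $W=\{(\langle u_i,v\rangle)_i:v\in\mathbb R^m\}$ and $\sum_i\omega_iu_iu_i^\top=I$. Then $\|u_i\|^2=1/(\omega_i+c_i)$, where $c_i=c_i(\omega_1,\dots,\omega_n)$.

Put $C_k=t_k\sum_{i:\omega_i\ge t_k}u_iu_i^\top$, so that $I\preceq\sum_kC_k\preceq2I$. Since $c_i$ is independent of $\omega_i$,
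$$\mathbb E\,\mathrm{tr}\,C_k\le\pi_kt_kQ_\omega(t_k)\le3b_k^{-\gamma}.$$
By Markov's inequality, with probability at least $0.999$ we have $\mathrm{tr}\,C_k\lesssim d_k/\log^2N$ for all $k$.

Let $g_{ikl}$ be coordinate $l$ of $g_k$ in sample $i$. Given the weights, the vectors $G_{kl}=\sqrt{t_k}\sum_{i:\omega_i\ge t_k}g_{ikl}u_i$ are independent with covariance $C_k$. Expanding fourth moments of signs gives
$$\mathbb E(G_{kl}G_{kl}^\top)^2\preceq(\mathrm{tr}\,C_k)C_k+2C_k^2\preceq3(\mathrm{tr}\,C_k)C_k.$$
Apply (F2) to $(C_k-G_{kl}G_{kl}^\top)/d_k$, with $b,v\lesssim\log^{-2}N$. It gives $\sum_{k,l}G_{kl}G_{kl}^\top/d_k\succeq I/2$ w.h.p.

By (16), with probability at least $0.998$, independently of the $\xi_i$,
$$\Big\|\sum_i\langle u_i,v\rangle\varphi_i\Big\|^2\ge\frac\eta2\|v\|^2\qquad\text{for all }v.$$

**Step 4: the direction $e$ is missed.** On that event, since $\mu+\lambda\le2\kappa$,
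$$\|Pe\|^2\le\min\Big(1,\frac\kappa\eta\Big\|\sum_i\xi_iu_i\Big\|^2\Big).$$
Average over the signs of the $\xi_i$ by concavity, and then use subadditivity of $\min(1,\cdot)$. With (2), this gives
$$\mathbb E\|Pe\|^2\le0.002+\frac{4\mu}\eta\sum_i\mathbb E\min(1,\kappa/c_i)\le0.002+\frac{8\mu}\eta\,\kappa Q_\nu(\kappa)\le0.01.$$
Lemma 4 applies with $\mu=\tilde\Omega(\kappa(\mathbf R))$. ∎

### D Proofs of the Explicit Results

**Proof of Proposition 1.** (a) Let $(\nu,\kappa)$ be admissible with $\kappa>\lambda$, and put $v=Q_\nu(\kappa)^{-1/2}\ge\kappa$. Condition (1) at $t=\kappa$ gives
$$\mathbb E\nu\le2v^{2-\gamma}.\tag{17}$$
Testing $c_i$ with the $i$-th column of $\Pi$ divided by $h_i$ gives $\mathbb Ec_i\le\mathbb E\nu/h_i$. By Jensen's inequality,
$$1=v^2Q_\nu(\kappa)\ge\sum_{i:h_i>0}\frac1{1/v+2/(v^\gamma h_i)}\ge\tfrac13\Phi(v)\ge\tfrac13\Phi(\kappa).$$
Take the supremum over $\kappa$.

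(b) Take $\nu\equiv a$, so that $c_i=a(1/h_i-1)$. Then $Q_\nu(a)=m/a$ and $\psi(m/a)\ge m$. Thus (1) holds at $t=a$, and the monotonicity properties in Appendix A extend it to all $t$.

For $u\ge a$ we have $Q_\nu(u)\le\sum_i\min(1/u,h_i/a)$, so every such $u$ obeying the hypothesis is admissible. If $m^{-1/\gamma}\ge\lambda$, this applies to $u=m^{-1/\gamma}$. Hence always $\kappa(\mathbf R)\ge\max(\lambda,m^{-1/\gamma})\ge a$, which also covers $u<a$. Finally, $u=1/n_0$ obeys the hypothesis. ∎

**Proof of Theorem 3.** The first condition says that $\Phi(\lambda)=\tilde\Omega(1)$. Since $\Phi(s\lambda)\ge s^\gamma\Phi(\lambda)$ for $s\ge1$, sufficiency follows from Proposition 1(a) and Theorem 1.

For necessity, the number $a$ in Proposition 1(b) is at least $\lambda^{2-\gamma}/\Lambda$ for some $1\le\Lambda=\tilde{\mathcal O}(1)$. For $u=s\lambda$ with $s\ge1$, the sum there is at most $s^2\Lambda\Phi(\lambda)$. Hence $\kappa(\mathbf R)\ge\lambda(\Lambda\Phi(\lambda))^{-1/2}$, and Theorem 1 forces the first condition.

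For the second condition, let $d=\lceil m\log^2N\rceil$ and $\alpha=cd^{-1/\gamma}$, with $c$ a small constant. Take
$$x=\sqrt\mu\,e+\sqrt\alpha\,g,\qquad\mu=\min\big(c,\ \alpha\sqrt{d/J}/30\big),$$
where $g$ is uniform on $\{\pm1\}^d$ and orthogonal to $e$. The assumptions hold as in Appendix C.

Step 3 of Appendix C, with one block and constant weights, gives $\|\sum_iw_ig_i\|^2\ge d\|w\|^2/2$ on $W$ w.h.p. Also $(\sum_iw_i)^2\le J\|w\|^2$ on $W$. If $\mu\ge\lambda$, it follows that $\|Pe\|^2\le4\mu^2J/(\alpha^2d)<0.005$ w.h.p., and Lemma 4 gives $\mathcal E(\mathbf R)\gtrsim\mu^{2\zeta}$. If $\mu<\lambda$, the same bound follows from $\mathcal E(\mathbf R)\gtrsim\lambda^{2\zeta}$.

Since $\alpha^2d=\tilde\Omega(\lambda^{2-\gamma})$, optimality forces $J=\tilde\Omega(\lambda^{-\gamma})$. ∎

**Proof of Proposition 2.** W.h.p. there are $\Theta(ms)$ ones in total and $\mathcal O(ms/n+\log N)$ in each column. Proposition 1(b) gives the lower bound on $\kappa(\mathbf R)$.

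The sum $w$ of the rows gives
$$J\ge\frac{(\sum_iw_i)^2}{\|w\|^2}\ge\frac{\sum_iw_i}{\max_iw_i}=\tilde\Omega(\min(n,ms))=\tilde\Omega(1/\kappa(\mathbf R)).$$

Subtract the rows in disjoint pairs to form $\mathbf R'$, which has independent centered entries. W.h.p., $\|\mathbf R'\|_F^2\gtrsim ms$, and $\|\mathbf R'\|^2=\tilde{\mathcal O}(s)$ by (F1). Let $g_i$ be the squared norm of its $i$-th column divided by $\|\mathbf R'\|^2$. Then $h_i\ge g_i$, so
$$\Phi(u)\ge\Big(\sum_ig_i\Big)\min\Big(\frac u{\max_ig_i},u^\gamma\Big)=\tilde\Omega\big(\min(un,\ ums,\ u^\gamma m)\big).$$
Apply Proposition 1(a) and $1/n\le\lambda$. ∎

**Proof of Proposition 3.** On the positive integers, take $K(k,k')=\mathbf 1\{k=k'\}$ and probabilities $\mu_k\propto k^{-1/\gamma}$. Use noiseless labels
$$f_{\mathcal H}(k)=\frac{\mu_k^{\zeta-1/2}}{\sqrt k\,\log(k+1)}.$$
The eigenvalues of $\mathcal T$ are the $\mu_k$, and Assumptions 1–3 hold.

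W.h.p. the nonzero columns on the two processors involve at most $4m^2$ samples. Every function in the sum of the local spaces vanishes away from those inputs. Let $k_0=\lceil Cm^{2\gamma}\rceil$ with $C$ large. Each integer in $[k_0,2k_0]$ occurs among those samples with probability at most $1/100$.

By Markov's inequality, with probability at least $0.9$ half of these integers do not occur. They contribute $\gtrsim\mu_{2k_0}^{2\zeta}/\log^2N=\tilde\Omega(m^{-4\zeta})$ to the squared error. ∎

**Proof of Proposition 4.** Suppose column $i$ of $\mathbf B_k$ lies in row $a$, and let $I_a$ index the columns of $\mathbf B_k$ in that row. Then
$$c_i=n'\nu_a+\sum_{j\in I_a\setminus\{i\}}\nu_j,\qquad|I_a|\asymp n'/k.\tag{18}$$

*Upper bound.* Let $(\nu,\kappa)$ be admissible with $\kappa>\lambda$, and let $t$ be a median of $\nu$. If $t>0$, the last $m-k\ge m/2$ rows give $Q_\nu(t)\ge m/(2t)$. Condition (1) and the monotonicity of $\psi(Q)/Q$ then give $m/4\le\psi(m/(2t))$. Hence in every case
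$$t\lesssim\max(m^{1-2/\gamma},\lambda m^{1-1/\gamma})\le\lambda^2.$$

By (18), $c_i\lesssim n'(t+\mathbb E\nu/k)$ with probability at least $1/4$. With $v=Q_\nu(\kappa)^{-1/2}\ge\kappa$ and (17), this yields
$$v^2\lesssim v/n'+\lambda^2+v^{2-\gamma}/k.$$
Since $1/n'\lesssim\lambda\le k^{-1/\gamma}$, we get $\kappa\le v\lesssim k^{-1/\gamma}$.

*Lower bound.* Put $\tau=k^{-1/\gamma}\le1/m$. Let $\nu=\tau$ with probability $\pi=k\tau$, and $\nu=0$ otherwise. By (18) and $\mathbb E(1+\mathrm{Bin}(l-1,\pi))^{-1}\le1/(l\pi)$,
$$Q_\nu(\tau)\le\frac m\tau+\frac k{\pi\tau}\le\frac2{\tau^2}.$$
For $t\le\tau$ it follows that
$$Q_\nu(t)\,\mathbb E\min(\nu,t)\le\tau^{2-\gamma}Q_\nu(\tau)\le2Q_\nu(\tau)^{\gamma/2}\le2\psi(Q_\nu(t)).$$
Lemma 1 gives $\kappa(\mathbf R_k)\gtrsim\tau$.

*The two parts.* Let $k=\lfloor\lambda^{-\gamma}\rfloor$. For the first $k$ rows alone, the sum in Proposition 1(b) is at most $ku+u^2/(k\lambda^2)$, so their resolution is at least $\lambda\sqrt k/2$. The remaining rows have resolution at least $1/m$. Both exceed $\lambda$ by a power of $N$, since $\gamma<1/2$. ∎
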